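# Modified Newton methods of maximal order for every budget of function and Jacobian evaluations: the scale-invariant case in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homeier's modified Newton method has order three at a simple root of a vector function and uses one function value and two Jacobians per step. We allow $a$ function values and $b$ Jacobians, for arbitrary $a,b\ge1$. We construct an affine invariant method whose order at simple roots of smooth functions is an integer $P(a,b)$, given by a recursion in two variables. In dimension $d\ge a+b+1$, we prove that no deterministic method that is invariant under rescaling of the coordinates has a higher order. Here the error constant is required to depend on the function only through bounds on its derivatives and on its inverse Jacobian. We evaluate $P(a,b)$ in closed form for $b\ge3a/2$, and for all $b\ge a$ if $a$ is even. For example, ten function values and fourteen Jacobians give a higher order than ten steps of Homeier's method. Under the same restrictions, order three per function value requires at least $1.396\ldots$ Jacobians per function value, and this constant is sharp.

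*MSC:* 65H10; 65Y20; 41A25

*Keywords:* Nonlinear systems; Newton method; Multipoint iteration; Maximal order; Radau quadrature; Scale invariance

---

When a large nonlinear system is solved by iteration, values of the function and values of its Jacobian can have very different prices. If the function is defined by integrals, for instance, the Jacobian may be the cheaper of the two [8]. One would therefore like to know the best order of convergence for each budget of $a$ function values and $b$ Jacobians.

For a single equation, the bound $2^{n-1}$ for $n$ evaluations, conjectured by Kung and Traub [10], was recently proved by Colbrook [5]. For systems, the analogous bound $2^{a+b-1}$ was proposed in [2] and proved by Castro Marín [4], who also sharpened it for methods that take Jacobians only at points where the function is evaluated. These bounds come from scalar problems, and [4] leaves open which orders are attainable. On the constructive side, Jarratt's method has order 4 for $(a,b)=(1,2)$ [1,9], and order 6 is known for $(2,2)$ [6]. In one dimension, Brent [3] obtained order $2b$ for $a=1$.

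In this paper we determine the maximal order exactly, for all $(a,b)$, among scale-invariant methods in dimension $d\ge a+b+1$, with order understood in the uniform sense defined below. We then give examples and discuss costs.

Let $F:\mathbb R^d\to\mathbb R^d$ have a root $x^*$ at which the Jacobian $J_*=J_F(x^*)$ is invertible. Our starting point is the main result of [8].

**Theorem 1** (Homeier). *If $F$ is sufficiently smooth near $x^*$, with bounded third derivatives, then the iteration*
$$x\mapsto x-J_F\big(x-\tfrac12J_F(x)^{-1}F(x)\big)^{-1}F(x)$$
*converges locally to $x^*$ with order three.*

A *method of type $(a,b)$* starts from a point $x$, evaluates $F$ at most $a$ times and $J_F$ at most $b$ times, and returns a point $\Psi_F(x)$. The kind and location of each evaluation, the decision to stop, and the output are arbitrary deterministic functions of $x$ and the earlier results. A method that breaks down, for instance on a singular matrix, is deemed to return $x$.

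The method is *scale invariant* if the following holds for every invertible diagonal matrix $\Sigma$. The run on $u\mapsto\Sigma F(\Sigma^{-1}u)$ from $\Sigma x$ makes the same kinds of evaluations as the run on $F$ from $x$, and its evaluation points and output are those of that run multiplied by $\Sigma$. In other words, the method does not depend on the units of the coordinates. The methods of Newton, Homeier and Jarratt have this property.

Let $\mathcal F(k,M)$ consist of the $C^k$ maps $F$ with a root $x^*$ such that $\|J_*^{-1}\|\le M$ and the derivatives of orders $1,\dots,k$ have norm at most $M$ on the unit ball around $x^*$. A method has *order $p$* if, for some $k$ and every $M$, there are $C,\varepsilon_0>0$ with
$$\|\Psi_F(x)-x^*\|\le C\|x-x^*\|^p\qquad\text{for all }F\in\mathcal F(k,M),\ \|x-x^*\|\le\varepsilon_0. \tag{1}$$

Our methods are sequences of substeps $(x,A)\mapsto(\tilde x,\tilde A)$, where the matrix $A$ approximates $J_*^{-1}$. Each sequence starts with $A=0$. Three of the substeps are
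$$\begin{aligned}
S_0:&\quad \tilde A=A, &&\tilde x=x-\tilde AF(x);\\
S_{1/2}:&\quad \tilde A=J_F\big(x-AF(x)\big)^{-1}, &&x'=x-\tilde AF(x),\quad \tilde x=x'-\tilde AF(x');\\
S_1:&\quad \tilde A=J_F\big(x-\tfrac12AF(x)\big)^{-1}, &&\tilde x=x-\tilde AF(x).
\end{aligned}$$

There is one further substep $S_s$ for each integer $s\ge2$. Let $0=c_1<\dots<c_s<1$ be the Radau nodes, whose interpolatory quadrature rule on $[0,1]$ is exact up to degree $2s-2$ [7]. Let $\ell_{j1},\dots,\ell_{jj}$ be the Lagrange basis for $c_1,\dots,c_j$. Put $\beta_{ji}=\int_0^1\ell_{ji}$ and $\pi_j(\tau)=\prod_{i\le j}(\tau-c_i)$. Starting from $\gamma_0(\tau)=x$, define for $j=1,\dots,s$
$$J_j=J_F(\gamma_{j-1}(c_j)),\qquad \gamma_j(\tau)=\gamma_{j-1}(\tau)+\pi_j(\tau)v_j,$$
where the vector $v_j$ solves the linear system
$$F(x)+\sum_{i\le j}\beta_{ji}J_i\,\gamma_j'(c_i)=0. \tag{2}$$
The result is $\tilde x=\gamma_s(1)$ and $\tilde A=\big(\sum_i\ell_{si}(1)J_i\big)^{-1}$.

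Geometrically, $\gamma_j$ is a curve from $x$ through all points at which this substep has taken a Jacobian. Eq. (2) bends it so that a quadrature estimate of $F$ at its end point vanishes.

Several ingredients are classical. The substep $S_0$ reuses a frozen Jacobian [12]. The substep $S_1$ is that of Werner [13], and for $A=J_F(x)^{-1}$ it is the iteration of Theorem 1. The substep $S_2$ is Jarratt's method, and $S_2$ followed by $S_0$ is the method of [6]. The idea of placing derivative evaluations by means of orthogonal polynomials is Brent's [3].

To each substep we attach a cost and a linear map on pairs of exponents $(E,D)$:

| Substep | Cost (values of $F$, values of $J_F$) | Map |
|---|---|---|
| $S_0$ | $(1,0)$ | $L_0(E,D)=(E+D,\ D)$ |
| $S_{1/2}$ | $(2,1)$ | $L_{1/2}(E,D)=(3E+D,\ E+D)$ |
| $S_1$ | $(1,1)$ | $L_1(E,D)=(2E+D,\ E)$ |
| $S_s$, $s\ge2$ | $(1,s)$ | $L_s(E,D)=(2sE,\ sE)$ |

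Pairs are compared componentwise. Let $\mathcal E(a,b)$ be the set of pairs obtained from $(1,0)$ by a sequence of these maps, possibly empty, of total cost at most $(a,b)$. All such pairs satisfy $0\le D\le E/2$. Define
$$P(a,b)=\max\{E:(E,D)\in\mathcal E(a,b)\}. \tag{3}$$

Our main result is the following.

**Theorem 2.** *Let $a,b\ge1$.*

(i) *In every dimension, a sequence of substeps that attains the maximum in (3) is a method of type $(a,b)$ and order $P(a,b)$, with $k=\max\{3,2b\}$ in (1). It is invariant under invertible affine changes of the unknowns and invertible linear changes of the equations, and hence scale invariant.*

(ii) *If $d\ge a+b+1$, no scale-invariant method of type $(a,b)$ has order greater than $P(a,b)$ in the sense of (1).*

**Proof.** *Step 1: proof of* (i). Suppose that $F$ is replaced by $u\mapsto BF(Ku+u_0)$. Then all points transform accordingly and $A$ becomes $K^{-1}AB^{-1}$, which proves the invariance.

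Let $\varepsilon$ be the initial error. All constants below are uniform on $\mathcal F(k,M)$. Say that $(x,A)$ has exponents $(E,D)$ if $x-x^*=O(\varepsilon^E)$ and $A-J_*^{-1}=O(\varepsilon^D)$. The initial pair has exponents $(1,0)$, so it suffices to verify the maps in the table.

For $D\le E$, the expansion $F(x)=J_*(x-x^*)+O(\varepsilon^{2E})$ gives
$$x-AF(x)-x^*=O(\varepsilon^{E+D}). \tag{4}$$
This settles $S_0$.

In $S_{1/2}$, Eq. (4) gives $\tilde A-J_*^{-1}=O(\varepsilon^{E+D})$. Applying (4) with exponents $(E,E)$ and then $(2E,E+D)$ yields $x'-x^*=O(\varepsilon^{2E})$ and $\tilde x-x^*=O(\varepsilon^{3E+D})$.

In $S_1$, the Jacobian is taken at $z=(x+x^*)/2+O(\varepsilon^{E+D})$. By the midpoint rule, $F(x)=J_F(z)(x-x^*)+O(\varepsilon^{2E+D})$. This gives the exponents $(2E+D,E)$.

For $S_s$, put $\eta=\varepsilon^E$. Note that $\gamma_l(0)=x$, and that $J_i=J_F(\gamma_l(c_i))$ for all $l\ge i-1$. We show by induction that $v_j=O(\eta^j)$.

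Assume this for all smaller indices. On $[0,1]$ we then have $\gamma_{j-1}-x^*=O(\eta)$ and $\gamma_{j-1}^{(l)}=O(\eta^l)$ for $l\ge1$. By the chain rule, $\varphi=F\circ\gamma_{j-1}$ satisfies $\varphi^{(l)}=O(\eta^l)$ for $1\le l\le2s$. Hence
$$Q_l(\varphi):=\varphi(0)+\sum_{i\le l}\beta_{li}\varphi'(c_i)=\varphi(1)+O(\eta^{l+1}),\qquad 1\le l\le s.$$
For $j\ge2$, the preceding instance of (2) says that $Q_{j-1}(\varphi)=0$, so $\varphi(1)=O(\eta^j)$. For $j=1$, this estimate holds because $\varphi(1)=F(x)$. Now (2) reads
$$\Big(\sum_{i\le j}\beta_{ji}\pi_j'(c_i)J_i\Big)v_j=-Q_j(\varphi)=O(\eta^j).$$
Since $\sum_i\beta_{ji}\pi_j'(c_i)=\pi_j(1)\ne0$, the matrix equals $\pi_j(1)J_*+O(\eta)$. Thus $v_j$ exists and is $O(\eta^j)$.

The same derivative bounds therefore hold for $\gamma_s$. As $Q_s$ uses the Radau rule, $F(\tilde x)=Q_s(F\circ\gamma_s)+O(\eta^{2s})=O(\eta^{2s})$. Together with $\tilde x-x^*=O(\eta)$, this gives $\tilde x-x^*=O(\eta^{2s})$. Finally, the $s$th derivative of $J_F\circ\gamma_s$ is $O(\eta^s)$, so $\sum_i\ell_{si}(1)J_i=J_F(\tilde x)+O(\eta^s)=J_*+O(\eta^s)$. This proves (i).

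*Step 2: a test problem.* Fix a method as in (ii), and always start it at $0$. We combine two known devices: perturbations that leave the observed data unchanged [14], and the use of a new coordinate for each evaluation [11].

Write $\mathbf 1=(1,\dots,1)$. Call a real polynomial *invisible* to a list of evaluations if it vanishes at the points where the function is evaluated, and its gradient vanishes at the points where the Jacobian is evaluated. We construct polynomials $g_1=1,g_2,\dots$, where $g_l$ depends only on $u_1,\dots,u_{l-1}$ and $g_l(\mathbf 1)=1$. Put
$$F^{[l]}(u)=u-(g_1(u),\dots,g_l(u),0,\dots,0),\qquad F^{[0]}(u)=u.$$
The variable $u_l$ receives a weight $\rho_{l-1}$, starting with $\rho_0=1$. Degrees of polynomials in $u$ always refer to these weights.

Suppose that the runs on $F^{[l-1]}$ and $F^{[l]}$ share their first $l-1$ evaluations, including the results. This is vacuous for $l=1$. Their next action is then the same: an evaluation at, or the output of, some point $\xi_l$. Let $\Sigma=\operatorname{diag}(1,\dots,1,2,\dots,2)$ with $l-1$ ones. Since $\Sigma F^{[l-1]}(\Sigma^{-1}u)=F^{[l-1]}(u)$, scale invariance gives $\Sigma\xi_l=\xi_l$. Thus coordinates $l,\dots,d$ of $\xi_l$ are zero, and
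$$u_l\ \text{ vanishes at }\xi_1,\dots,\xi_l. \tag{5}$$

If the action is an evaluation, choose $g_{l+1}$ of least degree among the polynomials in $u_1,\dots,u_l$ that equal $1$ at $\mathbf 1$ and are invisible to the first $l$ evaluations. By (5), $u_l^2$ is a candidate. Put $\rho_l=\max\{1,\deg g_{l+1}\}$. The runs on $F^{[l]}$ and $F^{[l+1]}$ now share their first $l$ evaluations, and the construction continues.

After $n\le a+b$ evaluations, the method outputs $\xi_{n+1}$ on $F=F^{[n+1]}$. The root of $F$ has $n+1$ ones followed by zeros, whereas coordinate $n+1$ of the output is zero. For $0<\varepsilon\le1$, put
$$\Sigma_\varepsilon=\operatorname{diag}(\varepsilon^{\rho_0},\dots,\varepsilon^{\rho_n},1,\dots,1),\qquad F_\varepsilon(u)=\Sigma_\varepsilon F(\Sigma_\varepsilon^{-1}u).$$
Since $\deg g_l\le\rho_{l-1}$, the coefficients of $F_\varepsilon$ are bounded as $\varepsilon\to0$. Its Jacobian is triangular with unit diagonal. So for each $k$, all $F_\varepsilon$ lie in one class $\mathcal F(k,M)$.

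The initial error on $F_\varepsilon$ is at most $\sqrt d\,\varepsilon$. By scale invariance, the final error is at least $\varepsilon^{\rho_n}$. Hence the order is at most $\rho_n$, and it remains to prove $\rho_n\le P(a,b)$.

*Step 3: the induction hypothesis.* After $l$ evaluations, put $r=\rho_l$. Among the polynomials in $u_1,\dots,u_l$ that are nonzero at $\mathbf 1$, let

- $w$ be the least degree of one that vanishes at all Jacobian points so far;
- $\alpha$ be the least degree of one that vanishes at all evaluation points so far.

A *block* is one function evaluation together with the $s\ge0$ Jacobian evaluations that directly follow it. For the rest of the proof, $(a,b)$ counts the evaluations actually made so far. We claim that before and after each block one of the following conditions holds:

- **(H)** $(r,w)\le(E,D)$ for some $(E,D)\in\mathcal E(a,b)$;
- **(K)** $r\le E$ for some $(E,D)\in\mathcal E(a,b-1)$;
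- **(Q$_j$)**, with $j=1$ or $2$: $(r,\alpha)\le((j+1)E,\ jE+D)$ for some $(E,D)\in\mathcal E(a-1,b-j)$.

Each condition implies $r\le P(a,b)$; for (Q$_j$), apply $L_j$. Since $P$ is nondecreasing, the claim proves (ii).

Until the first function evaluation, constants are invisible and $r=1$. So at that stage (H) holds if no Jacobian has been evaluated, and (K) holds otherwise.

Now consider a block that raises the counts from $(a,b)$ to $(a+1,b+s)$. Let $z_1,\dots,z_s$ be its Jacobian points. Let $r_i,w_i,\alpha_i$ be the values of $r,w,\alpha$ after its function evaluation and its first $i$ Jacobians. Then
$$w_i\le\alpha_i,\qquad r_i\le\alpha_i+w_i,\qquad \alpha_i\le r_{i-1}\quad(i\ge1). \tag{6}$$
The second inequality holds because the product of the polynomials defining $\alpha_i$ and $w_i$ is invisible. The third follows from (5). In particular, $\alpha_s\le X$ implies $(r_s,w_s)\le(2X,X)$.

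If the function evaluation of the block is the $l$th evaluation of the run, put $t=u_l$. Its degree is the value of $r$ before the block. It vanishes at the function point of the block and at all earlier points. Write $t_i=t(z_i)$.

*Step 4: polynomials in one variable.* For a finite set $T\subset\mathbb R$, put $\omega_T(\tau)=\prod_{\theta\in T}(\tau-\theta)$ and $I(T)=\int_0^1\omega_T$. Let $\nu(T)$ be the least degree of a polynomial $\psi$ with $\psi(0)=0$, $\psi(1)\ne0$ and $\psi'=0$ on $T$. Clearly $\nu(T)\ge|T|+1$. We need four further facts.

(a) $\nu(T)\le2|T|+1$, and $\nu(T)\le2|T|$ if $T$ contains $0$ or $1$. Indeed, take $\psi'=\omega_T^2$, or $\psi'=\omega_T^2/(\tau-\theta)$ with $\theta\in T\cap\{0,1\}$.

(b) If $I(T)\ne0$, then $\nu(T)=|T|+1$. Take $\psi'=\omega_T$.

(c) If $I(T)=0$, then $\nu(T\cup\{\theta\})\le\nu(T)$ for every $\theta$. Write an optimal $\psi'$ as $\omega_Tq$ and replace $q$ by $q-q(\theta)$. This leaves $\psi(1)$ unchanged.

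(d) For $s\ge1$ and any $\theta_1,\dots,\theta_s$, either $\nu(\{0,\theta_1,\dots,\theta_{s-1}\})\le s+1$, or $s\ge2$ and $\nu(\{0,\theta_1,\dots,\theta_s\})\le2s$. This follows from (a)–(c) and $I(\{0\})\neq0$.

*Step 5: blocks starting from* (K). In any block, $\psi(t)$ is invisible up to and including $z_i$ if $\psi(0)=0$ and $\psi'$ vanishes at $0,t_1,\dots,t_i$. So whenever $\deg t\le e$, fact (d) and (6) give
$$\alpha_s\le(s+1)e,\qquad\text{or}\qquad s\ge2\ \text{ and }\ r_s\le2se. \tag{7}$$
For $s=0$, the polynomial $t$ itself gives the first alternative.

Suppose that (7) holds with $e$ the first component of some $v\in\mathcal E(a,b-1)$. Then the first alternative gives (H) with $L_{s+1}v$, and the second gives (K) with $L_sv$. This settles blocks starting from (K).

*Step 6: blocks starting from* (H). Let $v=(E,D)$ be the pair in (H). In this step we measure degrees in units of $E$, and put $\delta=D/E\le\frac12$. Then $\deg t\le1$. There is a polynomial $y$ with $y(\mathbf 1)=1$ and $\deg y\le\delta$ that vanishes at all Jacobian points before the block. Every element of the ideal $(ty,t^2)$ is invisible to the evaluations preceding $z_1$.

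Write $y_l=y(z_l)$, and put
$$T_i=\{t_l:1\le l\le i,\ y_l=1\},\qquad f_i=\#\{1\le l\le i:y_l\ne1\}.$$
Thus $|T_i|+f_i\le i$. We first show that
$$r_i\le\max\{\nu(T_i),2\}+f_i, \tag{8}$$
$$w_i\le\max\{|T_i|,1\}+f_i/2\qquad\text{if }1\notin T_i. \tag{9}$$

Let $\Lambda(y)$ be the product of $(y-y_l)/(1-y_l)$ over the $f_i$ indices with $y_l\ne1$. Let $\psi$ be optimal for $T_i$. Let $q$, of degree at most $|T_i|$, interpolate $-2\Lambda'(1)\psi$ on $T_i\cup\{0\}$. Put
$$g=\Lambda(y)^2\Big[\psi(t)+(y-1)q(t)+\big(q'(0)-\psi'(0)\big)\,t\,(y-1)^2\Big].$$
The bracket is divisible by $t$ and does not contain the monomial $t$, so it lies in $(ty,t^2)$. Both partial derivatives of $g$ vanish at $(y_l,t_l)$ for every $l\le i$. For $y_l\ne1$ this is due to $\Lambda^2$, and for $y_l=1$ to the choice of $\psi$ and $q$. Also $g(\mathbf 1)=\psi(1)\ne0$. Counting degrees gives (8). For (9), use
$$h=\Lambda(y)\,\big[\omega_{T_i}(t)-\omega_{T_i}(0)(1-y)^2\big]\big/\omega_{T_i}(1). \tag{10}$$

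If $s=0$, the polynomials $ty$ and $y$ give $(r_0,w_0)\le(1+\delta,\delta)$. This is (H) with $L_0v$.

If $s=1$, then $\alpha_1\le r_0\le1+\delta$. When $(y_1,t_1)=(1,1)$, Eq. (8) gives $r_1\le2$, which is (Q$_1$) with $v$. Otherwise $w_1\le1$, by (9) if $y_1=1$ and by the polynomial $y(y-y_1)$ if $y_1\neq1$. Then $r_1\le2+\delta$, which is (H) with $L_1v$. In both cases $r_1\le2+\delta$.

For $s\ge2$ we prove that
$$(r_s,w_s)\le(2s,s)\qquad\text{or}\qquad r_s\le\max\{3,2s-2\}. \tag{11}$$
This suffices. The first alternative is (H) with $L_sv$. For $s\ge3$, the second is (K) with $L_{s-1}v$. For $s=2$, the second is (Q$_2$) with $v$, because $\alpha_2\le r_1\le2+\delta$.

By (9), $w_s\le s$ whenever $1\notin T_s$. Write $T=T_{s-1}$, $m=|T|$ and $f=f_{s-1}$, so that $m+f\le s-1$.

*Case 1: $m=0$.* If $T_s=\{1\}$, then (8) gives $r_s\le s+1\le\max\{3,2s-2\}$. Otherwise $w_s\le s$, and (8) gives $r_s\le s+2\le2s$.

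*Case 2: $m\ge1$ and $I(T)\ne0$.* Then $\alpha_s\le r_{s-1}\le m+1+f\le s$, which gives the first alternative.

*Case 3: $m\ge1$ and $I(T)=0$.* By (8), (c) and (a),
$$r_s\le\nu(T)+f_s\le2m+2+f\le2s. \tag{12}$$
We may therefore assume $w_s>s$, so that $1\in T_s$. Then either $1\in T$ and $\nu(T)\le2m$, or $(y_s,t_s)=(1,1)$ and $f_s=f$. In both situations $r_s\le2m+1+f$. This proves (11) unless $s\ge3$, $m=s-1$ and $f=0$. Assume these conditions, and suppose for a contradiction that $r_s>2s-2$.

If $I(T_{s-2})=0$, then (c) and (a) give $\nu(T)\le2s-3$, and (12) gives $r_s\le2s-2$. Hence $I(T_{s-2})\ne0$, and $r_{s-2}\le s-1$ by (8). By (5), there is a variable $u$ of degree at most $s-1$ that vanishes at all points up to and including $z_{s-1}$.

We have $y_s=1$, since otherwise $u\cdot(y-y_s)$ would give $w_s\le s$. Thus $f_s=0$. By (12) and (a), it follows that $1\notin T$, and so $t_s=1$.

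Let $h$ be the polynomial (10) for $i=s-1$. Here $\Lambda=1$, $\deg h\le s-1$ and $h(z_s)=1$. We have $u(z_s)=1$, since otherwise $u-u(z_s)h$ would give $w_s\le s-1$. Now put
$$G=\int_0^t\omega_T(\tau)\,d\tau-\omega_T(0)\,t\,(1-y)^2,\qquad g=2uh-u^2+\kappa G.$$
For every constant $\kappa$, the polynomial $g$ is invisible up to and including $z_{s-1}$, and $\deg g\le2s-2$. Since $I(T)=0$, we have $g(\mathbf 1)=1$.

At $(u,y,t)=(1,1,1)$, the partial derivatives of $g$ with respect to $u$ and $y$ vanish. There $\partial G/\partial t=\omega_T(1)\ne0$, so a suitable $\kappa$ makes $\partial g/\partial t$ vanish as well. Then $g$ is also invisible at $z_s$, and $r_s\le2s-2$. This contradiction proves (11).

*Step 7: blocks starting from* (Q$_j$). Let $v=(E,D)$ be the pair in (Q$_j$). Put
$$e=(j+1)E,\qquad c=jE+D,\qquad\text{so that}\qquad e/2\le c\le5e/6.$$
We have $\deg t\le e$. There is a polynomial $y$ with $y(\mathbf 1)=1$ and $\deg y\le c$ that vanishes at all points before the block. Let $y_0$ be its value at the function point of the block, and put $y_i=y(z_i)$.

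The number $c$ is the first component of $L_{j-1}v\in\mathcal E(a,b-1)$. By Step 5, we are therefore done whenever
$$\alpha_s\le(s+1)c,\qquad\text{or}\qquad s\ge2\ \text{ and }\ r_s\le2sc. \tag{13}$$
We shall also use the pair $v'=L_{j+1}v=(2e,e)\in\mathcal E(a,b+1)$.

*Case $s=0$.* The polynomials $ty$ and $y$ give $(r_0,w_0)\le(e+c,c)$. This is (H), with $L_{1/2}v$ if $j=1$, and with $L_1L_1v=(5E+2D,2E+D)$ if $j=2$.

*Case $s=1$.* Here $\alpha_1\le e+c$, and there are three possibilities.

- If $y_1\ne t_1$, the polynomial $y_1t-t_1y$ gives $w_1\le e$, so $r_1\le3e$. This is (H) with $L_0v'=(3e,e)$.
- If $y_1=t_1\ne1$, the polynomial $y(y-y_0)-(y_1-y_0)t$ vanishes at all evaluation points and equals $1-y_1$ at $\mathbf 1$. Thus $\alpha_1\le2c$, and (13) holds.
- If $y_1=t_1=1$, the polynomial $2t-t^2-2t(1-y)^2$ gives $r_1\le e+2c\le3e$. The pair $(e+2c,e+c)$ equals $(4E+2D,3E+D)$ for $j=1$, and is at most $(8E,6E)$ for $j=2$. In both cases we obtain (Q$_1$) with $L_jv$.

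*Case $s=2$.* Suppose first that $y_i\ne t_i$ for some $i\in\{1,2\}$, and let $l$ be the other index. Put $h=y_it-t_iy$. For any pair $(y_k,t_k)\ne(1,1)$, let $\lambda_k$ be an affine function of $(y,t)$ that vanishes at this pair but not at $(1,1)$.

- If $(y_l,t_l)\ne(1,1)$, then $h\lambda_l$ and $t\lambda_1\lambda_2$ give $w_2\le2e$ and $\alpha_2\le3e$. This is (H) with $L_1v'=(5e,2e)$.
- If $(y_l,t_l)=(1,1)$, every multiple of $t\lambda_ih$ is invisible except possibly at $z_l$. Since $t\lambda_ih$ is nonzero at $(1,1)$, a further affine factor with value $1$ there makes the gradient vanish there. Hence $r_2\le4e$. The first and third possibilities for $s=1$ give $\alpha_2\le r_1\le3e$. This is (Q$_1$) with $v'$.

Suppose next that $y_1=t_1$ and $y_2=t_2$. Apply (d) to $y_1,y_2$, and let $\psi$ be the resulting polynomial. Consider
$$\psi(y)-\psi(y_0)(y-t)^2/y_0^2,$$
with the second term omitted if $y_0=0$. That term cancels the value at the function point of the block. It vanishes together with its gradient at every other evaluation point and at $\mathbf 1$. Hence either $\alpha_2\le r_1\le\max\{3c,2e\}$, or $r_2\le\max\{4c,2e\}=4c$. So (13) holds, or else $\alpha_2\le2e$, which gives (H) with $L_1v'$.

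Since $6c\le5e$, we have shown in every case that $r_2\le5e$.

*Case $s\ge3$.* We use (7). Its first alternative gives $\alpha_s\le2(s-1)e$, which is (H) with $L_{s-1}v'$. For $s\ge4$, its second alternative gives $r_s\le4(s-2)e$, which is (K) with $L_{s-2}v'$. For $s=3$, the second alternative gives $r_3\le6e$, while $\alpha_3\le r_2\le5e$. This is (Q$_2$) with $v'$.

The claim of Step 3 follows by induction, and with it (ii). □

We turn to examples. Table 1 lists the first values of (3). For instance, the sequence $S_2,S_1$ has order 10, and $S_2,S_{1/2}$ has order 14. For these two budgets, the bound $2^{a+b-1}$ gives 16 and 32.

**Table 1.** The orders $P(a,b)$ for $a$ function values and $b$ Jacobians.

| | $b=1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| $a=1$ | 2 | 4 | 6 | 8 | 10 | 12 |
| $a=2$ | 3 | 6 | 10 | 16 | 24 | 36 |
| $a=3$ | 4 | 8 | 14 | 24 | 40 | 64 |
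| $a=4$ | 5 | 10 | 20 | 36 | 60 | 100 |

In a wide range of budgets the recursion can be solved.

**Theorem 3.** *Put $\kappa_0=3/2$, $\kappa_1=5/2$, and $\kappa_s=2s$ for $s\ge2$.*

(i) *If $b\ge3a/2$ and $b=\sigma a+q$ with integers $\sigma$ and $0\le q<a$, then $P(a,b)=\kappa_\sigma^{\,a-q}\kappa_{\sigma+1}^{\,q}$.*

(ii) *For all $a,b\ge1$, we have $P(a,b)\le6^{a/2}(5/3)^{b-a}$. Equality holds if $a$ is even and $a\le b\le3a/2$.*

**Proof.** (i) Since $D\le E/2$, the map $L_s$ multiplies $E$ by at most $\kappa_s$ for integer $s$. The map $L_{1/2}$ multiplies it by at most $7/2<\kappa_0\kappa_1$. So $P(a,b)$ is bounded by a product of $a$ factors $\kappa_s$ whose indices sum to $b$. The ratios $\kappa_{s+1}/\kappa_s=\frac53,\frac85,\frac32,\frac43,\dots$ decrease, so this product is largest when the indices differ by at most one.

For $\sigma\ge2$, the substeps $S_\sigma$ and $S_{\sigma+1}$ attain the bound. For $\sigma=1$ we have $a-q\le q$. Each $S_1$ can then directly follow an $S_2$, where it attains the factor $5/2$.

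(ii) Put $N(E,D)=\max\{E,(2E+D)/\sqrt6\}$, $\mu=3\sqrt6/5$ and $\lambda=5/3$. For $D\le E/2$, a map of cost $(i,j)$ multiplies $N$ by at most $\mu^i\lambda^j$:

- For $L_0$, we have $E+D\le\frac35(2E+D)$ and $(2E+3D)/\sqrt6\le\mu E$.
- For $L_1$, we have $2E+D\le\sqrt6\,N$ and $(5E+2D)/\sqrt6\le\sqrt6\,E$.
- For $L_{1/2}$, both $3E+D$ and $(7E+3D)/\sqrt6$ are at most $\frac72E<\mu^2\lambda E$.
- For $L_s$ with $s\ge2$, we have $5s/\sqrt6\le\mu\lambda^s$, by equality at $s=2$ and $(s+1)/s\le\lambda$.

Since $N(1,0)=1$ and $\mu,\lambda>1$, we get $P(a,b)\le\mu^a\lambda^b$, as asserted. For equality, use the sequence $S_2,S_1$ exactly $b-a$ times and the sequence $S_2,S_0$ exactly $3a/2-b$ times. □

These formulas show how many Jacobians cubic convergence needs. For the methods and dimensions of Theorem 2(ii), order $3^a$ requires
$$\frac ba\ \ge\ 1+\frac{\log(3/2)}{2\log(5/3)}=1.396\ldots,$$
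and Theorem 3(ii) shows that this constant cannot be increased. The ratio $7/5$ already suffices, since $P(10,14)=60000>3^{10}=59049$. The iteration of Theorem 1 has ratio 2.

They also limit the use of memory. Consider a scale-invariant iteration that starts from one point, spends $(a,b)$ evaluations per step, and may retain all earlier data. Its first $n$ steps form a method of type $(na,nb)$. If $b\ge3a/2$, then $P(na,nb)=P(a,b)^n$. Hence, in dimension greater than $n(a+b)$, these $n$ steps cannot have a higher order than $n$ steps of our method without memory.

Next, suppose that one function value costs as much as $\theta\ge1$ Jacobians, and neglect the linear algebra. Since $\kappa_0^3<4$ and $\kappa_1^3<16$, the quotient $\log\kappa_s/(\theta+s)$ is smaller for $s=0,1$ than for $s=2$. The product bound in the proof of Theorem 3(i) holds for all budgets, and so
$$\max_{a,b\ge1}\frac{\log P(a,b)}{\theta a+b}=\max_{s\ge2}\frac{\log(2s)}{\theta+s}.$$
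For expensive functions, the situation emphasized in [8], it is thus best to repeat a single substep $S_s$.

The higher orders have a price. The substep $S_s$ solves $s$ linear systems, and our analysis of it uses $2s$ derivatives, compared with three in Theorem 1. All results concern exact arithmetic near a simple root.

Finally, Theorem 2(ii) assumes scale invariance, uniform constants and $d\ge a+b+1$. The larger bound $2^{a+b-1}$ of [4] needs none of these. We do not know whether rules that are not scale invariant, such as rules involving norms, can exceed $P(a,b)$ in high dimension.
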